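\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{paralist}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{assum}{Assumption}

\def \ze {\mathbf{0}}
\def \A {\mathcal{A}}
\def \U {\mathcal{U}}
\def \K {\mathcal{K}}
\def \B {\mathcal{B}}
\def \Sp {\mathcal{S}}
\def \E {\mathbb{E}}
\def \x {\mathbf{x}}
\def \y {\mathbf{y}}
\def \z {\mathbf{z}}
\def \g {\mathbf{g}}
\def \p {\mathbf{p}}
\def \q {\mathbf{q}}
\def \w {\mathbf{w}}
\def \bu {\mathbf{u}}
\def \bv {\mathbf{v}}
\def \bmu {\boldsymbol{\mu}}
\def \bxi {\boldsymbol{\xi}}
\DeclareMathOperator{\re}{Reg}
\DeclareMathOperator*{\argmin}{argmin}

\title{A Simpler Proof of the Improved Regret for\\ Bandit Convex Optimization with Delayed Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
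\maketitle

\begin{abstract}
We revisit bandit convex optimization with delayed feedback. For dimension $n$, horizon $T$ and maximum delay $d$, \citet{Wan24} proved that their algorithm D-FTBL has expected regret $O(\sqrt{n}T^{3/4}+\sqrt{dT})$. The main work in their proof, and in later ones, is to control the noise that accumulates while feedback is in transit. We give a proof without this step. Each gradient estimate is split into its mean and its noise. The mean is listed when the action is played, the noise is listed when the feedback is first used, and the textbook non-delayed regret inequality is applied once to this list. The noise then contributes no regret in expectation, and the delay acts only on the means, for which the triangle inequality suffices. The resulting bound implies the original theorem, with its constants, for the same algorithm and every choice of parameters. It also replaces $d$ by the average delay. The same argument recovers the two results of \citet{Wan24} for strongly convex functions.
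\end{abstract}

\section{Introduction}
Bandit convex optimization (BCO) with delayed feedback is a game of $T$ rounds on a convex set $\K\subseteq\mathbb{R}^n$. In round $t$ a player picks $\x_t\in\K$ and pays $f_t(\x_t)$, where $f_t:\mathbb{R}^n\to\mathbb{R}$ is convex. This one number is all that the player learns about $f_t$, and it arrives only when round $t+d_t-1$ ends, for an integer delay $d_t\geq1$. Performance is measured by the regret
\[
\re(T)=\sum_{t=1}^Tf_t(\x_t)-\min_{\x\in\K}\sum_{t=1}^Tf_t(\x).
\]
We write $d=\max_td_t$ and $\bar d=\frac1T\sum_td_t$.

The difficulty is that a gradient estimated from one loss value is much longer than the gradient itself. Charging every missing estimate at its full length gives the bounds of \citet{Heliou20} and \citet{Bistritz22}, whose delay terms grow like $T^{2/3}$. \citet{Wan24} obtained $O(\sqrt nT^{3/4}+\sqrt{dT})$ with delayed follow-the-bandit-leader (D-FTBL), which updates once per block of rounds, by showing that estimates within a block partly cancel. \citet{RAR26a} later reached $O(\sqrt nT^{3/4}+\sqrt{\bar dT})$ through a general reduction. These analyses compare the player with a non-delayed learner who has seen additional noisy estimates, and so they must bound how far that noise drives the two apart.

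In this paper, we compare the player with a different non-delayed learner. It receives the \emph{mean} of each estimate immediately, and the \emph{noise} only when the player starts to use the estimate. This choice has two consequences.
\begin{compactitem}
\item The learner is ahead of the player only by some means. These are gradients of Lipschitz functions, so the two stay close on every sample path.
\item A noise vector has influenced nothing by the time the learner receives it. Hence the learner's expected regret on that vector is zero.
\end{compactitem}
Together with the standard regret inequality, these two facts prove the main theorem of \citet{Wan24}. No moment of a sum of random vectors is ever estimated, and the blocks enter only through a one-line count.

\section{Related work}
This section records the tools we borrow and the proofs with which ours should be compared.

\subsection{Standard OCO and BCO}
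From online convex optimization (OCO) we use only the regret inequality of follow-the-regularized-leader (FTRL) for linear losses \citep{Shalev12,Hazan16}, whose short proof we include. The one-point gradient estimator, the shrunken action set and the accounting of the exploration cost are due to \citet{Flaxman05}. \citet{Agarwal10} sharpened that analysis for strongly convex and for smooth functions.

\subsection{OCO and BCO with delays}
With exact gradients, \citet{Quanrud15} proved $O(\sqrt{\bar dT})$ regret. Writing the regret as that of a non-delayed learner plus a drift, and counting missing gradients by their delays, is standard in this line of work \citep{Quanrud15,Joulani16}. We do both.

For bandit feedback, we know three earlier routes to the static regret bound studied here. \citet{Wan24} compare D-FTBL with FTRL run on all estimates. They bound the second moment of the sum over a block (their Lemma 5), and then that of the sum of missing estimates, which they cut along blocks (their Lemma 6). \citet{RAR26a} place plays and observations on a common timeline, reorder the rounds by observation time, and reduce the problem to online linear optimization with a drift penalty. Their algorithm needs no knowledge of the delays, and the average-delay rate is theirs. The most direct route is the weighted follow-the-bandit-leader bound of \citet{RAR26b}, restated and extended by \citet{Xiang26}. Take unit weights, $G$-Lipschitz losses and estimates of norm at most $\sigma$. A round with $k$ missing estimates then costs a multiple of $\sigma^2+\sigma G\sqrt k+G^2k$ times the step size. The middle term comes from a square-root cancellation bound for the missing estimates, and can be absorbed into the other two afterwards. Our proof needs no cancellation bound, and this term never arises.

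Our auxiliary learner has relatives elsewhere. Virtual iterates are a standard device in asynchronous optimization \citep{Mania17,Stich20}, where noise and delay are known to separate for smooth objectives \citep{AgarwalDuchi11,Stich20}. A recent preprint on asynchronous stochastic gradient descent also uses a sequence corrected so that the current noise cancels from each increment \citep{ASGD27}. Filling in missing gradients by guesses underlies the optimistic algorithms of \citet{Flaspohler21}. Here the guess is the exact mean, which the player does not know and which appears only in the analysis. Our list interleaves plays and arrivals much as the timeline of \citet{RAR26a} does, but the learner takes a step at both kinds of event.

\section{Main results}
We fix the setting, recall D-FTBL, and then state the bounds.

\subsection{Preliminaries}
Let $\|\cdot\|$ be the Euclidean norm, and let $\B^n$ and $\Sp^n$ be the unit ball and unit sphere of $\mathbb{R}^n$. The setting is that of \citet{Wan24}.
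\begin{assum}
\label{as-set}
$\K$ is closed and convex, and $r\B^n\subseteq\K\subseteq R\B^n$ for some $r,R>0$.
\end{assum}
\begin{assum}
\label{as-loss}
On $\K$, each $f_t$ is $G$-Lipschitz and satisfies $|f_t|\leq M$.
\end{assum}
\begin{assum}
\label{as-obl}
The adversary is oblivious: the losses and delays are fixed before play.\footnote{\citet{Wan24} spell out obliviousness for the losses. They use it for the delays too, since the proof of their Lemma 6 treats the set of missing rounds as non-random.}
\end{assum}
Fix $0<\delta<r$, and put $\K_\delta=(1-\delta/r)\K$ and $\hat f_t(\x)=\E_{\w\sim\B^n}[f_t(\x+\delta\w)]$, where $\sim$ denotes uniform sampling. The following identity is the only result we quote without proof.
\begin{lem}[\citealp{Flaxman05}]
\label{lem-fkm}
The function $\hat f_t$ is differentiable, and $\nabla\hat f_t(\x)=\E_{\bu\sim\Sp^n}\left[\frac n\delta f_t(\x+\delta\bu)\bu\right]$.
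\end{lem}
Convexity of $\K$ gives $\K_\delta+\delta\B^n\subseteq\K$. Thus on $\K_\delta$ the average $\hat f_t$ is convex and $G$-Lipschitz, and
\begin{equation}
\label{eq-smooth}
|\hat f_t-f_t|\leq\delta G,\qquad\|\nabla\hat f_t\|\leq G.
\end{equation}
The gradient bound extends to the boundary of $\K_\delta$ because $\nabla\hat f_t$ is continuous by Lemma \ref{lem-fkm}.

\subsection{The algorithm}
D-FTBL takes a step size $\eta>0$, a block size $K$ dividing $T$, and a point $\y_1\in\K_\delta$. With $\Pi$ the Euclidean projection onto $\K_\delta$, define
\begin{equation}
\label{eq-P}
P(\bv)=\argmin_{\x\in\K_\delta}\left\{\langle\bv,\x\rangle+\frac1\eta\|\x-\y_1\|^2\right\}=\Pi\left(\y_1-\frac\eta2\bv\right).
\end{equation}
Projections are non-expansive, so $P$ is $(\eta/2)$-Lipschitz. For a round $t$ in block $m$, that is, $(m-1)K<t\leq mK$, let
\[
\A_t=\{s\in[T]:s+d_s-1\leq(m-1)K\},\qquad\U_t=[t-1]\setminus\A_t.
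\]
These are the earlier rounds whose feedback did, and did not, arrive before the block began. With independent $\bu_t\sim\Sp^n$, the algorithm plays $\x_t$, where
\begin{equation}
\label{eq-alg}
\y_t=P\Big(\sum_{s\in\A_t}\g_s\Big),\qquad\x_t=\y_t+\delta\bu_t,\qquad\g_t=\frac n\delta f_t(\x_t)\bu_t.
\end{equation}
This is Algorithm 1 of \citet{Wan24} with $\alpha=0$, indexed by rounds instead of blocks. Each estimate satisfies $\|\g_t\|\leq\sigma$, where $\sigma=nM/\delta$.

For $\alpha$-strongly convex losses, D-FTBL changes only the regularizer. In block $m\geq2$ it uses $\frac\alpha2\sum_{s\leq(m-1)K}\|\x-\y_s\|^2$ in place of $\frac1\eta\|\x-\y_1\|^2$.

\subsection{Theoretical guarantees}
The main result concerns convex losses.
\begin{thm}
\label{thm1}
Under Assumptions \ref{as-set}, \ref{as-loss} and \ref{as-obl}, D-FTBL satisfies
\[
\E[\re(T)]\leq\frac{4R^2}\eta+\frac{\eta T\sigma^2}4+\frac{\eta TG^2}2(\bar d+K-2)+3\delta GT+\frac{\delta GRT}r.
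\]
\end{thm}
\noindent\textbf{Remark.} With $\gamma=K\sigma^2+K^2G^2$, Theorem 1 of \citet{Wan24} is the bound
\[
\E[\re(T)]\leq\frac{4R^2}\eta+\frac{\eta T\gamma}{2K}+\frac{\eta TG}2\sqrt{2\left(\frac{d^2}{K^2}+4\right)\gamma}+3\delta GT+\frac{\delta GRT}r.
\]
It follows from Theorem \ref{thm1} for all $\eta$, $\delta$ and $K$, because $\bar d\leq d$ and
\begin{equation}
\label{eq-compare}
\frac\gamma K=\sigma^2+KG^2,\qquad\sqrt{2\left(\frac{d^2}{K^2}+4\right)\gamma}\geq dG.
\end{equation}

\noindent\textbf{Remark.} Let $D\geq\bar d$. Take $\delta=c\sqrt nT^{-1/4}<r$ for a constant $c$, $\eta=1/\max\{\sqrt{DT},\sqrt nT^{3/4}\}$, and any $K=O(n\sqrt T)$. Theorem \ref{thm1} then gives
\[
\E[\re(T)]=O\left(\sqrt nT^{3/4}+\sqrt{DT}\right).
\]
The choice $D=d$, $K=n\sqrt T$ is that of \citet{Wan24}. The choice $D=\bar d$ shows that D-FTBL itself attains the rate of \citet{RAR26a} when $\bar d$ is known. One may also take $K=1$, so blocks are not needed.

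\medskip
The same argument covers strongly convex losses. Put
\[
C=\frac{1+\ln T}\alpha\left(\sigma^2+(2K+d)G^2\right).
\]
\begin{thm}
\label{thm2}
Suppose that Assumptions \ref{as-set}, \ref{as-loss} and \ref{as-obl} hold and each $f_t$ is $\alpha$-strongly convex on $\K$. Then the strongly convex version of D-FTBL satisfies $\E[\re(T)]\leq C+3\delta GT+\delta GRT/r$.
\end{thm}
\begin{thm}
\label{thm3}
Let $\K=\mathbb{R}^n$, and let each $f_t$ be $\alpha$-strongly convex and $\beta$-smooth. Suppose that Assumption \ref{as-obl} holds, and that Assumption \ref{as-loss} holds on $\K'=r\B^n$ with $r=2G/\alpha$. Then the strongly convex version of D-FTBL, run on $\K'_\delta=(1-\delta/r)\K'$, satisfies $\E[\re(T)]\leq C+\beta\delta^2T$.
\end{thm}
\noindent\textbf{Remark.} By \eqref{eq-compare}, these bounds imply Theorems 2 and 3 of \citet{Wan24}. With the parameters chosen there, they give $O((nT)^{2/3}\log^{1/3}T+d\log T)$ and $O(n\sqrt{T\log T}+d\log T)$, respectively.

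\section{Analysis}
This section contains the whole proof of Theorem \ref{thm1}. Theorems \ref{thm2} and \ref{thm3} are proved in the appendix.

\subsection{Proof of Theorem \ref{thm1}}
\label{sec-proof}
We first recall the textbook inequality for FTRL, which involves neither delays nor randomness.
\begin{lem}
\label{lem-ftrl}
Let $\bv_1,\dots,\bv_N\in\mathbb{R}^n$ and $\z_k=P(\sum_{j<k}\bv_j)$. For every $\x\in\K_\delta$,
\[
\sum_{k=1}^N\langle\bv_k,\z_k-\x\rangle\leq\frac{4R^2}\eta+\frac\eta4\sum_{k=1}^N\|\bv_k\|^2.
\]
\end{lem}
\begin{proof}
The function $F_k(\x)=\sum_{j<k}\langle\bv_j,\x\rangle+\frac1\eta\|\x-\y_1\|^2$ is $(2/\eta)$-strongly convex, and $\z_k$ minimizes it on $\K_\delta$. Hence
\begin{equation}
\label{eq-step}
F_{k+1}(\z_{k+1})-F_k(\z_k)\geq\langle\bv_k,\z_{k+1}\rangle+\frac1\eta\|\z_{k+1}-\z_k\|^2\geq\langle\bv_k,\z_k\rangle-\frac\eta4\|\bv_k\|^2.
\end{equation}
Sum over $k$, and use $F_1(\z_1)=0$, $F_{N+1}(\z_{N+1})\leq F_{N+1}(\x)$ and $\|\x-\y_1\|\leq2R$.
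\end{proof}

Let $\x^\ast$ minimize $\sum_tf_t$ on $\K$, and put $\tilde\x=(1-\delta/r)\x^\ast$. Split each estimate into its mean and its noise:
\[
\bmu_t=\nabla\hat f_t(\y_t),\qquad\bxi_t=\g_t-\bmu_t.
\]
By \eqref{eq-smooth} and the Lipschitz condition, $f_t(\x_t)\leq\hat f_t(\y_t)+2\delta G$ and $\hat f_t(\tilde\x)\leq f_t(\x^\ast)+\delta G+\delta GR/r$. Convexity of $\hat f_t$ then gives the usual reduction to linear losses,
\begin{equation}
\label{eq-linear}
\re(T)-3\delta GT-\frac{\delta GRT}r\leq\sum_{t=1}^T\left(\hat f_t(\y_t)-\hat f_t(\tilde\x)\right)\leq\sum_{t=1}^T\langle\bmu_t,\y_t-\tilde\x\rangle.
\end{equation}

\paragraph{The list.} The sets $\A_t\subseteq[t-1]$ are non-random and nested. Put $\A_{T+1}=[T]$, and arrange the $2T$ means and noises by the following rule:
\begin{center}
for $t=1,\dots,T$, write $\bmu_t$, and then write $\bxi_s$ for each $s\in\A_{t+1}\setminus\A_t$ in increasing order.
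\end{center}
For example, $K=1$ and delays $(3,1,1)$ give $\bmu_1,\bmu_2,\bxi_2,\bmu_3,\bxi_1,\bxi_3$. Each $\bxi_s$ comes after $\bmu_s$. Let $\p_t$ and $\q_t$ be the values of $P$ at the sum of the entries before $\bmu_t$ and before $\bxi_t$, respectively. Applied to this list, Lemma \ref{lem-ftrl} reads
\begin{equation}
\label{eq-list}
\sum_{t=1}^T\langle\bmu_t,\p_t-\tilde\x\rangle+\sum_{t=1}^T\langle\bxi_t,\q_t-\tilde\x\rangle\leq\frac{4R^2}\eta+\frac\eta4\sum_{t=1}^T\left(\|\bmu_t\|^2+\|\bxi_t\|^2\right).
\end{equation}

\paragraph{The noises.} By \eqref{eq-alg}, the entries before $\bmu_s$ determine $\y_s$. So $\bmu_s$ is a function of earlier entries, and $\bxi_s$ is a function of earlier entries and $\bu_s$. By induction along the list, no entry before $\bxi_t$ involves $\bu_t$. Thus $\y_t$, $\bmu_t$ and $\q_t$ are functions of $(\bu_s)_{s\neq t}$. Given these directions, $\bxi_t$ has mean zero by Lemma \ref{lem-fkm}, and therefore
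\begin{equation}
\label{eq-noise}
\E\langle\bxi_t,\q_t-\tilde\x\rangle=0,\qquad\E\left[\|\bmu_t\|^2+\|\bxi_t\|^2\right]=\E\|\g_t\|^2\leq\sigma^2.
\end{equation}

\paragraph{The means.} The entries before $\bmu_t$ add up to $\sum_{s\in\A_t}\g_s+\sum_{s\in\U_t}\bmu_s$. Since $P$ is $(\eta/2)$-Lipschitz and every mean has norm at most $G$,
\begin{equation}
\label{eq-drift}
\langle\bmu_t,\y_t-\p_t\rangle\leq G\cdot\frac\eta2\Big\|\sum_{s\in\U_t}\bmu_s\Big\|\leq\frac{\eta G^2}2|\U_t|.
\end{equation}
Add \eqref{eq-drift} for all $t$ to \eqref{eq-list}, and take expectations using \eqref{eq-noise}:
\begin{equation}
\label{eq-final}
\E\sum_{t=1}^T\langle\bmu_t,\y_t-\tilde\x\rangle\leq\frac{4R^2}\eta+\frac{\eta T\sigma^2}4+\frac{\eta G^2}2\sum_{t=1}^T|\U_t|.
\end{equation}
Finally, if $s\in\U_t$ and $t$ lies in block $m$, then $s+d_s-1>(m-1)K\geq t-K$, so
\begin{equation}
\label{eq-count}
1\leq t-s\leq d_s+K-2.
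\end{equation}
Each $s$ thus belongs to at most $d_s+K-2$ of the sets $\U_t$, and $\sum_t|\U_t|\leq T(\bar d+K-2)$. Substituting this into \eqref{eq-final} and using \eqref{eq-linear} proves the theorem.\qed

\section{Conclusion and future work}
The regret bound of D-FTBL follows from one application of the non-delayed FTRL inequality, once the mean and the noise of each estimate are listed at different times. The outcome \eqref{eq-final} is the non-delayed bandit bound plus the delay penalty for exact gradients, with no term that mixes the two.

The argument uses the fact that an FTRL iterate depends on past vectors only through their sum. It therefore does not apply as it stands to gradient descent with a projection after every step. An equally short argument for that update would be useful for dynamic regret, where \citet{Wan25} rely on blocks.

\appendix

\section{Proof of Theorem \ref{thm2}}
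For $t$ in block $m$, put $b_t=K\max\{m-1,1\}$ and $\psi_t(\x)=\frac\alpha2\sum_{s\leq b_t}\|\x-\y_s\|^2$, and define
\[
P_t(\bv)=\argmin_{\x\in\K_\delta}\left\{\langle\bv,\x\rangle+\psi_t(\x)\right\}=\Pi\Big(\frac1{b_t}\sum_{s\leq b_t}\y_s-\frac{\bv}{\alpha b_t}\Big).
\]
In the first block $\y_t=\y_1$ and $\A_t=\emptyset$. Hence in every round $\y_t=P_t(\sum_{s\in\A_t}\g_s)$, and $\psi_t$ is determined by $\y_1$ and $(\y_s)_{s<t}$. Moreover $0\leq\psi_1\leq\dots\leq\psi_T$, and $\psi_t$ is $\alpha b_t$-strongly convex.

Let $\bv_1,\dots,\bv_{2T}$ be the list of Section \ref{sec-proof}. Let $\tau(k)$ be the number of means among its first $k$ entries, with $\tau(2T+1)=T$. Put
\[
F_k(\x)=\sum_{j<k}\langle\bv_j,\x\rangle+\psi_{\tau(k)}(\x),\qquad\z_k=P_{\tau(k)}\Big(\sum_{j<k}\bv_j\Big),
\]
and write $\p_t$ and $\q_t$ for $\z_k$ at the positions of $\bmu_t$ and $\bxi_t$. Since $F_{k+1}\geq F_k+\langle\bv_k,\cdot\rangle$, inequality \eqref{eq-step} holds with $\eta$ replaced by $2/(\alpha b_{\tau(k)})$. At the positions of $\bmu_t$ and $\bxi_t$ we have $\tau(k)\geq t$. Summing over $k$ therefore gives, for any fixed $\tilde\x\in\K_\delta$,
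\[
\sum_{t=1}^T\langle\bmu_t,\p_t-\tilde\x\rangle+\sum_{t=1}^T\langle\bxi_t,\q_t-\tilde\x\rangle\leq\psi_T(\tilde\x)+\sum_{t=1}^T\frac{\|\bmu_t\|^2+\|\bxi_t\|^2}{2\alpha b_t}.
\]
By induction on $s$, the entries before $\bmu_s$ determine $\y_1,\dots,\y_s$ and $\psi_s$. So $\z_k$ is still a function of the entries before position $k$, and \eqref{eq-noise} holds with the same proof. As $P_t$ is $1/(\alpha b_t)$-Lipschitz, \eqref{eq-drift} becomes $\langle\bmu_t,\y_t-\p_t\rangle\leq G^2|\U_t|/(\alpha b_t)$.

The average $\hat f_t$ is $\alpha$-strongly convex on $\K_\delta$, and $\psi_T(\tilde\x)\leq\frac\alpha2\sum_{t=1}^T\|\tilde\x-\y_t\|^2$. It follows that
\begin{equation}
\label{eq-strong}
\E\sum_{t=1}^T\left(\hat f_t(\y_t)-\hat f_t(\tilde\x)\right)\leq\E\left[\sum_{t=1}^T\langle\bmu_t,\y_t-\tilde\x\rangle-\psi_T(\tilde\x)\right]\leq\sum_{t=1}^T\frac{\sigma^2/2+G^2|\U_t|}{\alpha b_t}\leq C.
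\end{equation}
To check the last step, note that $|\U_t|\leq K$ in the first block, which thus contributes at most $(\sigma^2/2+KG^2)/\alpha$. In later blocks $|\U_t|\leq K+d$ by \eqref{eq-count}, and $\sum_{t>K}1/b_t\leq1+\ln T$. The theorem follows from \eqref{eq-strong} with $\tilde\x=(1-\delta/r)\x^\ast$ and the first inequality in \eqref{eq-linear}.\qed

\section{Proof of Theorem \ref{thm3}}
Let $\x^\ast$ minimize $\sum_tf_t$ over $\mathbb{R}^n$. Strong convexity and $\|\nabla f_t(\ze)\|\leq G$ give $\|\x^\ast\|\leq r$. So $\tilde\x=(1-\delta/r)\x^\ast$ lies in $\K'_\delta$, and \eqref{eq-strong} applies to it. Since $\|\tilde\x-\x^\ast\|\leq\delta$ and $\sum_t\nabla f_t(\x^\ast)=\ze$, smoothness gives
\begin{equation}
\label{eq-shrink}
\sum_{t=1}^Tf_t(\tilde\x)\leq\sum_{t=1}^Tf_t(\x^\ast)+\frac{\beta\delta^2T}2.
\end{equation}

For fixed $t$ and $\y$, the function $\phi(\rho)=\E_{\bu\sim\Sp^n}[f_t(\y+\rho\bu)]-\beta\rho^2/2$ is even, and it is concave by smoothness. It is therefore non-increasing for $\rho\geq0$, and $\phi(\delta)\leq\E_{\w\sim\B^n}[\phi(\delta\|\w\|)]\leq\phi(0)$. With $\theta=\frac{\beta\delta^2}2\E\|\w\|^2$, this says
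\[
\E_{\bu}[f_t(\y+\delta\bu)]-\frac{\beta\delta^2}2\leq\hat f_t(\y)-\theta\leq f_t(\y).
\]
Use the left inequality at $\y_t$, which is independent of $\bu_t$, and the right one at $\tilde\x$. This gives
\[
\E[f_t(\x_t)]-f_t(\tilde\x)\leq\E[\hat f_t(\y_t)]-\hat f_t(\tilde\x)+\frac{\beta\delta^2}2.
\]
Summing over $t$ and applying \eqref{eq-strong} and \eqref{eq-shrink} yields $\E[\re(T)]\leq C+\beta\delta^2T$.\qed

\end{document}
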